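# EQUILIBRIUM SELECTION IN INDEPENDENT LEARNING VIA INVERSE-COUPLING TRUST REGIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coupling-Adaptive Regularized Policy Optimization (CARPO) sizes each agent's trust region by the inverse of its coupling coefficient, an unsigned measure of its effect on other agents. The rule was designed to control a one-step approximation error. We ask which equilibrium it selects when updates are noisy. In $N$-agent stag hunts, classical selection theory can require the cost of cooperating to be below $1/N$ of the prize. We prove that the unclipped inverse-coupling rule removes this dependence on $N$. In the small-step limit, it selects cooperation for every population size and every monotone success function. This holds at all costs up to $1/2$ under symmetric critic noise, and at all costs below $1$ with one rollout per update. It holds for shared and for separate policies. We also characterize the nonincreasing coupling-based rules that have this guarantee. With one rollout, inverse proportionality is the only one, and any fixed clipping range loses the guarantee.

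## 1 INTRODUCTION

Coordination becomes harder as groups grow. When a project needs every participant, large experimental groups usually abandon it (Van Huyck et al., 1990). Theory agrees: potential maximization and global games select cooperation in the $N$-agent weakest-link game only if its cost is below $1/N$ of the prize (Blume, 1993; Carlsson & van Damme, 1993).

CARPO (Anonymous, 2026) addresses a different dependence on $N$. Its analysis bounds the first-order contribution of agent $i$ to the independent-to-joint objective gap by $\mathcal C_i\sqrt{\chi_i^2}$, where $\mathcal C_i$ is a coupling coefficient. This suggests a trust region of radius proportional to $1/\mathcal C_i$. The authors also observe that the resulting "safe hesitation" helps in a two-agent coordination trap.

The bound does not explain why hesitation should favor a good equilibrium. The coefficient treats help and harm alike, and each agent still moves in its own preferred direction. With a shared policy, the rule does not even change the orbits of the mean dynamics. We therefore ask: **which equilibrium does coupling-adaptive learning select, and does the particular form $1/\mathcal C_i$ matter?**

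The answer comes from an exact identity. In every stag hunt, the rescaled coupling coefficients form the gradient of one function $X$. Under the inverse rule, each agent's update moves $X$ up or down by the same amount, to first order. Moreover, $X$ never exceeds any agent's probability of success. The $N$-dimensional learning process can thus be compared with a one-dimensional walk whose bias does not depend on $N$.

We prove three results.

1. The inverse rule selects cooperation in all stag hunts exactly when one integral, determined by the critic alone, is nonnegative. This holds for both shared and separate policies (Theorem 3.2).
2. A rule with radius proportional to $\varphi(\mathcal C_i)$ has this guarantee exactly when $C\varphi(C)$ varies by at most an explicit factor. For the one-rollout critic that factor is $1$ (Theorem 3.2 and Corollary 3.3).
3. We quantify the damage done by clipping, and give an exact selection law for general coordination payoffs (Section 4).

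## 2 PRELIMINARIES

### 2.1 STAG HUNTS WITH MANY AGENTS

Each of $N\ge2$ agents either commits ($a_i=1$) or abstains ($a_i=0$). Write $S=\sum_j a_j$ and $S_{-i}=S-a_i$. A *success function* is any nondecreasing $F:\{0,\dots,N-1\}\to[0,1]$ with $F(0)=0$ and $F(N-1)=1$. Agent $i$ has outcome $Y_i\sim\mathrm{Bernoulli}(F(S_{-i}))$ and reward

$$r_i=G\,a_i\,(Y_i-\theta),\qquad G>0,\quad 0<\theta<1. \tag{1}$$

Universal commitment, which we call *cooperation*, and universal abstention are strict Nash equilibria. Cooperation is better for everyone. We fix the cost $\theta$, and "every stag hunt" means every $N$, $F$ and $G$.

The class contains the weakest-link game $F(k)=\mathbf 1\{k=N-1\}$, all quorum games, and pairwise random matching. It also contains any nonconstant monotone success event on a network whose positions are assigned uniformly at random after actions are chosen.

Agent $i$ commits with probability $p_i$. Its success probability is $q_i(p)=\mathbb E F(S_{-i})$. When all $p_i$ equal $s$, we write this as $q(s)$. The polynomial $q$ increases from $0$ to $1$, with $q'>0$ on $(0,1)$.

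### 2.2 NOISY TRUST-REGION UPDATES

**The Coupling Coefficient.** In a one-state game, Definition 3.1 of Anonymous (2026) becomes

$$\mathcal C_i=\sum_{j\ne i}\mathbb E_{a_j}\sqrt{\operatorname{Var}_{a_i}\big(\mathbb E[r_j\mid a_j,a_i]\big)}.$$

For the rewards (1), this gives

$$\mathcal C_i=G\sqrt{p_i(1-p_i)}\;c_i(p),\qquad c_i(p)=\sum_{j\ne i}p_j\,\partial_iq_j(p). \tag{2}$$

CARPO's surrogate $\tilde{\mathcal C}_i$ has the same value in these games. We take the coefficient to be known exactly.

**The Critic.** Committing is the better action when $q_i>\theta$. A noisy critic favors committing with probability $u(q_i)$. Put $L=\operatorname{logit}u$. We assume that $u:(0,1)\to(0,1)$ is $C^1$ and strictly increasing, that $u(x_*)=1/2$ for some $x_*$, and that $|L(x)|=O\big(\log\frac1{x(1-x)}\big)$. There are two main examples.

- *$K$ rollouts.* The critic compares the mean of $K$ independent outcomes with $\theta$. Then $u(x)=\Pr(\mathrm{Bin}(K,x)>K\theta)$, where we assume $K\theta\notin\mathbb Z$. The case $K=1$ gives $u(x)=x$ and matches the opponent sampling in CARPO's tabular experiment.
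- *Symmetric noise.* The critic sees $q_i-\theta$ plus noise with a fixed, continuous, positive and even density.

**The Update.** A *rule* is a nonincreasing, locally Lipschitz function $\varphi:(0,\infty)\to(0,\infty)$. Each agent maximizes its estimated independent surrogate subject to $\sqrt{\chi_i^2}\le\eta\,\varphi(\mathcal C_i)$ and an exploration floor $\mu\le p_i\le1-\mu$. The surrogate is linear, and $\chi_i^2=(\Delta p_i)^2/(p_i(1-p_i))$. Hence

$$p_i\leftarrow\Pi_{[\mu,1-\mu]}\big(p_i+\eta\,w_i(p)\,\xi_i\big),\qquad w_i=\sqrt{p_i(1-p_i)}\,\varphi(\mathcal C_i), \tag{3}$$

where $\Pi$ is projection, and $\xi_i=+1$ with probability $u(q_i)$ and $-1$ otherwise.

With *separate policies*, all agents update simultaneously using independent signs. With a *shared policy*, one common probability is updated by (3) using one sign per round.

The *inverse rule* $\varphi(C)=1/C$ is the equal-allowance rule in Eq. (51) of Anonymous (2026). Their implementation normalizes it and clips it to a fixed interval.

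**Definition 2.1** (Selection)**.** Learning *selects cooperation* if, for every sufficiently small $\mu$, all stationary distributions of (3) converge weakly to the point mass at $p_i\equiv1-\mu$ as $\eta\to0$. Selection of abstention is defined with $p_i\equiv\mu$.

The chain is Feller on a compact space. Stationary distributions therefore exist, and every limit of its time-averaged laws is stationary.

## 3 SELECTION BY COUPLING-ADAPTIVE TRUST REGIONS

We first identify the function that the inverse rule moves in equal steps, and then classify all rules.

### 3.1 COUPLING IS A GRADIENT

Let $\tau\in\{1,\dots,N-1\}$ have distribution function $F$ and be independent of the actions. It can be read as a random quorum. Define

$$Z=\mathbb E\tau,\qquad X(p)=\frac{\mathbb E[\tau\,\mathbf 1\{\tau<S\}]}{Z}\in[0,1]. \tag{4}$$

**Lemma 3.1** (Coupling Potential)**.** *For every agent $i$ and profile $p$,*

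$$c_i=Z\,\partial_iX\qquad\text{and}\qquad X\le q_i. \tag{5}$$

*On the diagonal $p_i\equiv s\in(0,1)$, we have $c_i=s\,q'(s)$ and $X<q(s)$.*

*Proof Sketch.* Agent $i$ changes the rewards of others when exactly $\tau$ of them commit, and it then affects all $\tau$ of them. This gives the gradient. Weighting quorums by their size makes them harder to meet, which gives the inequality. Appendix B has the details. □

### 3.2 THE RULES THAT ALWAYS SELECT COOPERATION

**Definition 3.1** (Critic Areas and Distortion)**.** With $L_\pm=\max(\pm L,0)$, let

$$\Lambda_\pm=\int_0^1L_\pm(x)\,dx,\qquad D(\varphi)=\frac{\sup_{C>0}C\varphi(C)}{\inf_{C>0}C\varphi(C)}\in[1,\infty].$$

Both areas are finite and positive. The distortion equals $1$ exactly for multiples of the inverse rule.

**Theorem 3.2** (Universal Selection)**.**

*(a) If $D(\varphi)\le\Lambda_+/\Lambda_-$, learning selects cooperation in every stag hunt, with either shared or separate policies.*

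*(b) If $D(\varphi)>\Lambda_+/\Lambda_-$, there is a stag hunt in which shared-policy learning selects abstention.*

*(c) For the inverse rule, if $\Lambda_+<\Lambda_-$, there is also a stag hunt in which separate-policy learning selects abstention.*

*Proof Sketch.* With a shared policy, selection is decided by the sign of

$$I=\int_0^1\frac{L(q(s))}{w(s)}\,ds. \tag{6}$$

Under the inverse rule, $1/w=G\,s\,q'(s)$, so

$$I=G\int_0^1L(x)\,q^{-1}(x)\,dx>G\,q^{-1}(x_*)\,(\Lambda_+-\Lambda_-). \tag{7}$$

The success function survives only as an increasing weight, and such a weight favors cooperation.

With separate policies, (5) shows that every escape from cooperation has large-deviation cost at least $GZ\Lambda_+$ as $\mu\to0$. Returning along the diagonal costs less than $GZ\Lambda_-$. For (b), we design a success function whose coupling takes prescribed values on the two sides of the tipping point. Complete proofs are in Appendices A and B. □

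**Corollary 3.3** (Optimal Cost Thresholds)**.** *The inverse rule selects cooperation in every stag hunt if and only if*

- *$\theta<\lceil K/2\rceil/K$, for the $K$-rollout critic;*
- *$\theta\le1/2$, for symmetric noise.*

*For shared policies, no rule has this guarantee at any other cost. For $K=1$, the only rules that have it are the multiples of $1/C$.*

**Remark (Basins versus Long-Run Selection).** With a shared policy, the mean dynamics are $\dot s=w(s)\big(2u(q(s))-1\big)$. The basin boundary is $q^{-1}(x_*)$ under every rule. Coupling acts on the relative frequency of the rare transitions between the two basins.

## 4 THE MECHANISM IN CONCRETE GAMES

This section uses shared policies. Proofs are in Appendix C.

### 4.1 GROUP SIZE AND CLIPPING

In the weakest-link game, $q(s)=s^{N-1}$. Evaluating (6) gives the following comparison.

| Trust region | Critic | Cooperation is selected for |
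|---|---|---|
| Fixed step in $p$ | Logistic noise | $\theta<1/N$ |
| Inverse coupling | Logistic noise | $\theta<N/(2N-1)$ |
| Fixed $\chi^2$ radius | One rollout | no $\theta$, when $N\ge3$ |
| Inverse coupling | One rollout | every $\theta<1$ |

The first row recovers the classical threshold. The improvement in the second row comes from the step size alone.

A rule clipped to a fixed interval has infinite distortion, so Theorem 3.2(b) applies to it. The failure already occurs in small groups.

**Proposition 4.1** (Cost of Clipping)**.** *Consider the weakest-link game with one rollout. Let the trust region be $\sqrt{\chi^2}\le\eta\,b(s)$, for any positive, locally Lipschitz function $b$ on $(0,1)$. Abstention is selected whenever*

$$\frac{\sup b}{\inf b}<1+0.9\,(N-2)\sqrt{N-1}.$$

CARPO's driving experiments use a clipping ratio of $5/3$. Within model (3), that ratio is too small for every $N\ge3$.

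### 4.2 GENERAL COORDINATION PAYOFFS

Replace (1) by $r_i=R(a_i,Y_i)$, and put

$$\alpha=R(1,1)-R(0,1),\qquad\beta=R(0,0)-R(1,0),\qquad\Delta=R(1,1)-R(0,0).$$

Assume $\alpha,\beta>0$. For $N=2$, this is the general symmetric $2\times2$ coordination game. Action $1$ is then risk dominant if $\alpha>\beta$ and payoff dominant if $\Delta>0$.

**Theorem 4.2** (Selection Law)**.** *Use one rollout and the inverse rule.*

*(a) For every $N$ and $F$, action $1$ is selected if $2\Delta>\alpha-\beta$. Action $0$ is selected if $2\Delta<\alpha-\beta$.*

*(b) Let $N=2$ and $\Delta\ne0$. Add the agent's own term $\mathbb E_{a_j}\sqrt{\operatorname{Var}_{a_i}R(a_i,a_j)}$ to its coupling coefficient. Then the payoff-dominant equilibrium is always selected.*

**Whenever payoff dominance and risk dominance conflict, part (a) selects payoff dominance.** When they agree, it can go against both, as for $\alpha=5$ and $\beta=\Delta=1$. Part (b) removes this failure for two agents.

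## 5 RELATED WORK

**Stochastic Equilibrium Selection.** Kandori et al. (1993), Young (1993) and Blume (1993) obtain risk dominance from small mistakes. Carlsson & van Damme (1993) and Kim (1996) compare criteria for many-player games. Integrals like (6) are familiar from birth–death models (Binmore & Samuelson, 1997; Sandholm, 2010). Our comparison of exit and return costs follows Freidlin & Wentzell (1984) and Ellison (2000). The diagonal identity in Lemma 3.1 is an instance of Russo's formula (Russo, 1981).

**State-Dependent Noise.** Uneven noise can change the relative stability of states (Landauer, 1975). The closest precedents concern mutation rates. Bergin & Lipman (1996) can select any equilibrium with rates tailored to the target. Van Damme & Weibull (2002) derive the rates from control costs and recover the classical selection. Our result concerns one rule, specified without reference to a target, across a whole class of games. It also determines which other rules share its guarantee.

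**Learning Efficient Equilibria.** Imitation can select payoff dominance (Robson & Vega-Redondo, 1996). Pradelski & Young (2012) obtain efficient equilibria in a broader class of games, using mood variables and payoff levels. Other approaches use prosocial rewards (Peysakhovich & Lerer, 2018), risk-sensitive evaluation (Mohammadi et al., 2026), or opponent-aware gradients (Shcherbinin et al., 2026). Update (3) has no memory, never uses a payoff level or the sign of an externality, and leaves the direction of independent learning unchanged.

## 6 CONCLUSION AND LIMITATION

The inverse-coupling rule has a second justification, independent of the bound that motivated it. It selects the efficient equilibrium of stag hunts at costs that do not shrink with the population. No other coupling-based rule in our class guarantees a larger range of costs under a shared policy.

**Limitation.** The results are asymptotic, and the required $\eta$ and $\mu$ may depend on the game. Transition times are exponential in $1/\eta$. We treat one-state, two-action games with exact coupling and exactly solved trust regions. The results therefore do not explain CARPO's finite-time experiments, which use penalized or PPO updates. Separate policies on a fixed sparse network remain open.

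## APPENDIX TABLE OF CONTENTS

- **Appendix A:** A Selection Criterion for Small-Step Chains
- **Appendix B:** Proofs for Section 3
- **Appendix C:** Proofs for Section 4

## A A SELECTION CRITERION FOR SMALL-STEP CHAINS

Fix $\Omega=[\mu,1-\mu]^d$, with top corner $\bar p$. Consider the chain $p_i\leftarrow\Pi(p_i+\eta w_i(p)\xi_i)$. Given $p$, the signs are independent, with $\Pr(\xi_i=1)=u_i(p)$. The functions $w_i>0$ and $u_i\in(0,1)$ are Lipschitz. The *mean flow* is $\dot z_i=w_i(2u_i-1)$, with outward velocities set to zero at the boundary.

For each $T$, the first $T/\eta$ steps converge to this flow in probability, uniformly in time and in the starting point. Indeed, the projected path is the coordinatewise two-sided Skorokhod map applied to the accumulated increments. That map is Lipschitz in the supremum norm (Kruk et al., 2007). The martingale part of the increments is $O(\sqrt\eta)$ by Doob's inequality, and Gronwall's inequality gives the claim. The same estimate gives uniqueness of the flow and continuous dependence on its starting point.

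We make two assumptions.

- **(A1)** On the diagonal $p_i\equiv s$, the values $w_i=w(s)$ and $u_i=v(s)$ do not depend on $i$. The function $v$ is strictly increasing and crosses $1/2$ inside $(\mu,1-\mu)$.
- **(A2)** Every trajectory of the mean flow has an accumulation point on the diagonal.

Define the return cost

$$J=d\int_\mu^{1-\mu}\frac{(\operatorname{logit}v(s))_-}{w(s)}\,ds. \tag{8}$$

**Lemma A.1** (Return Probability)**.** *For every $\delta>0$ and neighborhood $O$ of $\bar p$, there is $T$ with the following property. For small $\eta$ and any starting point, the chain visits $O$ within $T/\eta$ steps with probability at least $e^{-(J+\delta)/\eta}$.*

*Proof.* Take a small $\epsilon>0$ with $v(1-\mu)>1/2+\epsilon$. Tilt the sign probabilities to

$$\tilde u_i=\max\{u_i,\;1-u_i,\;1/2+\epsilon\}.$$

The tilted flow preserves the diagonal and climbs it at speed at least $2\epsilon\min w$. It thus reaches $\bar p$ from every diagonal point by some time $T_1$.

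Its entropy cost per unit time is $\sum_i\mathrm{KL}(\tilde u_i\|u_i)$. On the diagonal there are three cases.

- Where $v\le1/2-\epsilon$, each summand is $(1-2v)(-\operatorname{logit}v)$ and the speed is $(1-2v)w$.
- Where $|v-1/2|<\epsilon$, each summand is $O(\epsilon^2)$ and the speed is $2\epsilon w$.
- Elsewhere, including at $\bar p$, the cost is zero.

The total cost is therefore at most $J+O(\epsilon)$. For small $\epsilon$, continuity gives an open neighborhood $O'$ of the diagonal from which the tilted flow costs at most $J+\delta/2$ and ends in a compact subset of the relative interior of $O$.

Start in $O'$, and let $E$ be the event of visiting $O$ within $T_1/\eta$ steps. The flow approximation gives $\tilde P(E)\to1$. It also bounds the relative entropy $H$ of the tilted law with respect to the original by $(J+\delta/2+o(1))/\eta$. By data processing,

$$P(E)\ge\exp\!\big(-(H+\log2)/\tilde P(E)\big).$$

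Finally, (A2) and compactness give $T_0$ such that the original chain reaches $O'$ within $T_0/\eta$ steps with probability at least $1/2$, from any point. The Markov property completes the proof. □

**Lemma A.2** (Selection Criterion)**.** *Suppose $U\in C^1(\Omega)$ satisfies $U(\bar p)>J$ and*

$$0<w_i\,\partial_iU<\operatorname{logit}u_i\qquad\text{on }\{U\ge0\},\text{ for every }i. \tag{9}$$

*Then all stationary distributions converge to the point mass at $\bar p$ as $\eta\to0$.*

*Proof.* Put $B=U(\bar p)$ and take $0<\delta<(B-J)/3$. By (9), all partial derivatives are positive at a maximizer of $U$, so $\bar p$ is the unique maximizer.

**Step 1: Flattening at the Upper Boundary.** Choose a $C^1$ function $\rho$ with $0\le\rho'\le1$, equal to the identity below $1-\mu-2\epsilon$ and constant above $1-\mu-\epsilon$. Apply it coordinatewise, and set

$$V=U\circ\rho,\qquad O=\{p:\ p_i\ge1-\mu-2\epsilon\text{ for all }i\}.$$

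For small $\epsilon$, we have $|V-U|\le\delta$ everywhere and $V>B-\delta/2$ on $O$. Compactness and (9) also give $\kappa>0$ such that

$$\kappa\le w_i(p)\,(\partial_iU)(\rho(p))\le\operatorname{logit}u_i(p)-\kappa\qquad\text{whenever }V(p)\ge0.$$

On this set, $\lambda_i:=w_i\partial_iV$ lies in $[0,\operatorname{logit}u_i]$. If also $p\notin O$, some coordinate has $\rho'(p_i)=1$. Its $\lambda_i$ is at distance at least $\kappa$ from both endpoints.

**Step 2: An Exponential Drift Bound.** Let $f=\exp(-\max(V,0)/\eta)$, and let $P$ now denote the transition operator. Suppose $V(p)\ge0$, and let $p'$ be the next state.

For small $\eta$, projection at the upper boundary occurs only where $\partial_iV=0$. Projection at the lower boundary increases a coordinate, and $\partial_iV\ge0$. Hence, uniformly,

$$V(p')-V(p)\ge\eta\sum_i\lambda_i\xi_i-o(\eta).$$

It follows that

$$Pf(p)\le(1+o(1))\,f(p)\prod_i\big(u_ie^{-\lambda_i}+(1-u_i)e^{\lambda_i}\big).$$

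Each factor is strictly convex in $\lambda_i$ and equals $1$ at $0$ and at $\operatorname{logit}u_i$. By Step 1, there is $c>0$ such that $Pf\le(1-c)f$ on $\{V\ge0\}\setminus O$ for small $\eta$.

On $\{V<0\}$, we have $Pf\le1=f$. On $O$, we have $Pf\le e^{-(B-\delta)/\eta}$. Integrating $Pf-f$ against a stationary distribution $\nu$ gives

$$\nu(0\le V\le r)\le c^{-1}e^{-(B-\delta-r)/\eta}\qquad(0\le r<B-\delta). \tag{10}$$

**Step 3: The Remaining Mass.** Steps have size $O(\eta)$. For small $\eta$, any path from $\{V<0\}$ to $O$ therefore visits $\{0\le V\le\delta\}$. Lemma A.1, stationarity and a union bound yield

$$\nu(V<0)\,e^{-(J+\delta)/\eta}\le(T/\eta+1)\,c^{-1}e^{-(B-2\delta)/\eta}.$$

Thus $\nu(V<0)\to0$. Taking $r=B-2\delta$ in (10) now shows that $\nu(U\le B-3\delta)\to0$. Since $\delta$ can be arbitrarily small, the claim follows. □

The reflection $p\mapsto1-p$ gives the corresponding criterion for the bottom corner.

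**Corollary A.3** (One Dimension)**.** *For $d=1$, the stationary distributions concentrate at the top if $\int_\mu^{1-\mu}(\operatorname{logit}v)/w>0$, and at the bottom if this integral is negative.*

*Proof.* Assumption (A2) is automatic. Suppose the integral is positive, and let $v(s_*)=1/2$. For $s\ge s_*+\delta$, set

$$U(s)=(1-\delta)\int_{s_*+\delta}^s\frac{\operatorname{logit}v}{w},$$

and extend $U$ to the left by its tangent line. Lemma A.2 applies for small $\delta$. Reflection gives the other case. □

In particular, when (6) converges absolutely and is nonzero, its sign decides selection in the sense of Definition 2.1.

## B PROOFS FOR SECTION 3

### B.1 PROOF OF LEMMA 3.1

Let $S_{-ij}=S-a_i-a_j$. Since $q_j=\Pr(\tau\le S_{-j})$, we have $\partial_iq_j=\Pr(\tau=S_{-ij}+1)$. By independence,

$$c_i=\sum_{j\ne i}\mathbb E\big[a_j\mathbf 1\{\tau=S_{-i}\}\big]=\mathbb E\big[\tau\,\mathbf 1\{\tau=S_{-i}\}\big]=Z\,\partial_iX.$$

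Given $S$, the indicator $\mathbf 1\{\tau<S\}$ is nonincreasing in $\tau$. Its conditional covariance with $\tau$ is therefore nonpositive. Hence

$$X\le\Pr(\tau<S)\le\Pr(\tau\le S_{-i})=q_i.$$

On the diagonal, symmetry gives $\sum_{j\ne i}\partial_iq_j=q'(s)$, so $c_i=sq'(s)$ and

$$Z\,dX=N\,s\,dq. \tag{11}$$

As $X$ runs from $0$ to $1$, this gives $X(s)=\int_0^sy\,dq(y)\big/\int_0^1y\,dq(y)$. Under the probability measure $dq$, the conditional mean of $y$ on $[0,s]$ is strictly below its overall mean. Thus $X(s)<q(s)$. □

### B.2 PROOF OF THEOREM 3.2

Write $\psi(C)=1/(C\varphi(C))$, with infimum $\psi_{\min}$ and supremum $\psi_{\max}$. Then $D(\varphi)=\psi_{\max}/\psi_{\min}$, and (2) gives

$$1/w_i=G\,\psi(\mathcal C_i)\,c_i. \tag{12}$$

On $\Omega$, all action profiles have positive probability. Hence $c_i>0$ and $0<q_i<1$, and the regularity conditions of Appendix A hold. Assumption (A1) holds for small $\mu$.

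**Step 1: The Separate-Policy Flow Approaches the Diagonal.** Define

$$\Phi(p)=\mathbb E\sum_{k=0}^{S-1}(F(k)-x_*).$$

Then $\partial_i\Phi=q_i-x_*$, which has the sign of the unprojected velocity of coordinate $i$. So $\Phi$ is nondecreasing along the mean flow, and is constant only along stationary trajectories. By LaSalle's invariance principle, all accumulation points are rest points.

Suppose a rest point has $p_i<p_j$. Agent $i$ is below the upper boundary, so $q_i\le x_*$. Agent $j$ is above the lower boundary, so $q_j\ge x_*$. But

$$q_i-q_j=(p_j-p_i)\Pr(\tau=S_{-ij}+1)>0,$$

a contradiction. This proves (A2).

**Step 2: Part (a) for a Shared Policy.** The hypothesis gives $0<\psi_{\min}\le\psi_{\max}<\infty$. Substitute $x=q(s)$ in (6). Since $q^{-1}$ is strictly increasing and $L$ changes sign at $x_*$,

$$I=G\int_0^1L(x)\,\psi(\mathcal C)\,q^{-1}(x)\,dx>G\,q^{-1}(x_*)\big(\psi_{\min}\Lambda_+-\psi_{\max}\Lambda_-\big)\ge0.$$

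Corollary A.3 applies.

**Step 3: Part (a) for Separate Policies.** By (8), (11) and (12), for every small $\mu$,

$$J\le G\psi_{\max}Z\int_0^1L_-(q(s))\,dX(s)=:J_0.$$

On the diagonal, $q>X$. Also, $L_-$ is strictly decreasing where it is positive. Therefore

$$J_0<G\psi_{\max}Z\Lambda_-\le G\psi_{\min}Z\Lambda_+. \tag{13}$$

Where $X(p)\ge x_*+\delta$, define

$$U(p)=(1-\delta)\,G\psi_{\min}Z\int_{x_*+\delta}^{X(p)}L(x)\,dx.$$

Extend it by its tangent line as a function of $X$, so that it is negative elsewhere. On $\{U\ge0\}$, Lemma 3.1 gives

$$0<w_i\partial_iU=(1-\delta)\frac{\psi_{\min}}{\psi(\mathcal C_i)}L(X)<L(q_i).$$

As $\mu,\delta\to0$, we have $U(\bar p)\to G\psi_{\min}Z\Lambda_+$. By (13), Lemma A.2 applies for all sufficiently small $\mu$ and $\delta$.

**Step 4: An Unfavorable Profile for Part (b).** The hypothesis provides $C_+,C_->0$ with

$$\psi(C_+)\Lambda_+<\psi(C_-)\Lambda_-. \tag{14}$$

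Use the coordinate $s=\cos^2(t/2)$, $0\le t\le\pi$, for which $|dt|=ds/\sqrt{s(1-s)}$. Then

$$\mathcal C=G\,s\,|dq/dt|,\qquad I=\int_0^\pi\frac{L(q)}{\varphi(\mathcal C)}\,dt. \tag{15}$$

Define a continuous profile $h$, piecewise linear in $t$, as follows. It starts at $1$ when $t=0$ and falls with slope $-C_+/G$ to $x_*$. It then falls with slope $-C_-/G$ to $0$, at $t=t_G$, and stays there.

Since $t_G=O(G)$, we have $s\to1$ uniformly on $[0,t_G]$ as $G\to0$. With $h$ in place of $q$, the part of (15) over $[0,t_G]$ equals

$$G\big(\psi(C_+)\Lambda_+-\psi(C_-)\Lambda_-+o(1)\big).$$

Fix $G$ so small that this is negative and $t_G<\pi/2$.

**Step 5: Realizing the Profile by a Finite Game.** Regard $h$ as a nondecreasing function of $s$. Take $N=n+1$ and $F(k)=h(k/n)$. The resulting success probability $q_n$ is the Bernstein polynomial of $h$, so $q_n\to h$. Moreover,

$$q_n'(s)=n\,\mathbb E\big[h((k+1)/n)-h(k/n)\big],\qquad k\sim\mathrm{Bin}(n-1,s).$$

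Exponential concentration of $k/n$ gives $q_n'\to h'$ on $(0,1)$, except at the two corners of $h$.

We next bound the integrand in (15) from above, uniformly in $n$. For some $M$, we have $h'(s)\le M/\sqrt{1-s}$. Therefore

$$q_n'(s)\le2M\sqrt n\;\mathbb E(n-k)^{-1/2}\le\frac{2M}{\sqrt{1-s}},$$

using $\mathbb E(n-k)^{-1}\le1/(n(1-s))$. Thus $\mathcal C\le2GM$, and $1/\varphi(\mathcal C)$ is bounded because $\varphi$ is nonincreasing.

Also, $h(s)\le1-\sigma(1-s)$ for some $\sigma\in(0,1/2]$. Bernstein polynomials preserve this affine bound. The integrand is therefore at most a constant times $L_+(1-\sigma(1-s))$, which is integrable in $t$ by the growth assumption on $L$.

For $t>t_G$, we have $q_n\to0$, so the integrand is eventually negative. The reverse Fatou lemma and Step 4 give $\limsup_nI<0$. For each $n$, the integral converges absolutely, since $L(q_n)$ has at most logarithmic singularities. Corollary A.3 proves (b).

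**Step 6: Part (c).** Take $G=1$ and $\ell=\lfloor\sqrt N\rfloor$, and let $\tau$ be uniform on $\{N-\ell,\dots,N-1\}$. Put $\epsilon_N=1/\ell+\ell/N$. For every profile,

$$q_i\le\Pr(\tau<S)+1/\ell\le X+\epsilon_N.$$

We apply the reflected form of Lemma A.2. Its return cost is at most

$$N\int_0^1L_+(q(s))\,s\,dq(s)\le N\Lambda_+.$$

Where $X\le x_*-\epsilon_N-\delta$, define

$$U(p)=(1-\delta)Z\int_{X(p)}^{x_*-\epsilon_N-\delta}L_-(x+\epsilon_N)\,dx,$$

and again extend by the tangent line in $X$. On $\{U\ge0\}$,

$$0<-w_i\partial_iU=(1-\delta)L_-(X+\epsilon_N)<-L(q_i).$$

As $\mu,\delta\to0$, the value of $U$ at the bottom corner tends to

$$Z\int_{\epsilon_N}^{x_*}L_-(x)\,dx=N(\Lambda_--o(1)).$$

This exceeds $N\Lambda_+$ for large $N$, so abstention is selected. □

### B.3 PROOF OF COROLLARY 3.3

For $1\le k\le K$, let

$$A_k=\int_0^1\operatorname{logit}\Pr(\mathrm{Bin}(K,x)\ge k)\,dx.$$

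This sequence is strictly decreasing. The substitution $x\mapsto1-x$ gives $A_k=-A_{K+1-k}$. Hence $A_k\ge0$ exactly when $k\le\lceil K/2\rceil$. For the $K$-rollout critic, $\Lambda_+-\Lambda_-=A_{\lceil K\theta\rceil}$, which gives the stated threshold. For $K=1$, this difference is zero.

For symmetric noise, $L(x)$ is an odd, strictly increasing function of $x-\theta$. Its integral over $[0,1]$ is nonnegative exactly when $\theta\le1/2$.

All claims now follow from Theorem 3.2 and $D(\varphi)\ge1$. □

## C PROOFS FOR SECTION 4

### C.1 THE WEAKEST-LINK GAME

Put $n=N-1$. With logistic noise, $L(x)$ is a positive multiple of $x-\theta$. For a fixed step, (6) has the sign of

$$\int_0^1(s^n-\theta)\,ds=1/N-\theta.$$

For the inverse rule, it has the sign of $\int_0^1(x-\theta)x^{1/n}dx$, which is the sign of $N/(2N-1)-\theta$. The last two rows of the table follow from Proposition 4.1 and Corollary 3.3.

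*Proof of Proposition 4.1.* With $s=\cos^2(t/2)$, let

$$W_\pm=\int_0^\pi(\operatorname{logit}s^n)_\pm\,dt.$$

Then $I\le W_+/\inf b-W_-/\sup b$. We have

$$\int_0^\pi-\log s\,dt=\int_0^\pi-\log(1-s)\,dt=2\pi\log2.$$

Since $1-s^n\ge1-s$, it follows that $W_--W_+\ge2\pi(n-1)\log2$.

Next, $\int_0^\pi s^m\,dt=\pi\binom{2m}{m}4^{-m}\le\sqrt{\pi/m}$. Expanding the logarithm gives

$$W_+\le\int_0^\pi-\log(1-s^n)\,dt\le\zeta(3/2)\sqrt{\pi/n}.$$

Because $2\sqrt\pi\log2/\zeta(3/2)>0.9$, we obtain $W_-/W_+\ge1+0.9(n-1)\sqrt n$. The hypothesis therefore implies $I<0$. □

### C.2 PROOF OF THEOREM 4.2

The critic favors action $1$ exactly when the sampled outcome is $1$, so $u(x)=x$. Put

$$e_1=R(1,1)-R(1,0)=\beta+\Delta,\qquad e_0=R(0,0)-R(0,1)=\alpha-\Delta.$$

The definition of coupling gives

$$1/w(s)=\big(s|e_1|+(1-s)|e_0|\big)\,q'(s).$$

This is positive on $(0,1)$ because $e_1+e_0=\alpha+\beta>0$. Since $\int_0^1\operatorname{logit}x\,dx=0$,

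$$I=\big(|e_1|-|e_0|\big)\int_0^1q^{-1}(x)\operatorname{logit}x\,dx.$$

The last integral is positive because $q^{-1}$ is strictly increasing. Finally,

$$e_1^2-e_0^2=(\alpha+\beta)(2\Delta-\alpha+\beta),$$

which proves (a).

For (b), $q(s)=s$, and the own term adds $s\alpha+(1-s)\beta$ to $1/w$. Using $\int_0^1s\operatorname{logit}s\,ds=1/2$,

$$I=\tfrac12\big(\alpha+|\beta+\Delta|-\beta-|\alpha-\Delta|\big)=\max\{-\beta,\min\{\Delta,\alpha\}\}.$$

This has the sign of $\Delta$, and Corollary A.3 completes the proof. □
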